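\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Om}{\Omega}
\newcommand{\Omb}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
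\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Structural stability of controllability for the
bilinear Schr\"odinger equation on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mason and Sigalotti proved that the bilinear Schr\"odinger equation with one
control is approximately controllable for a residual set of potentials. We ask
whether controllability survives small errors in the model, for bounded
potentials on a bounded domain with Dirichlet conditions. Call the controlled
potential $W$ non-trapping if high-frequency waves cannot be confined near any
of its level sets. For continuous $W$, on a smooth domain without contacts of
infinite order, this means that no level set contains a generalized billiard
ray. When $W$ is non-trapping, we prove that approximate controllability of
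density matrices is equivalent to a single finite-dimensional rank condition.
It then persists under all small symmetric perturbations, local or not, of order
one in the drift and of order zero in the control operator. For continuous $W$
the non-trapping condition is also necessary for this stability. We deduce that,
on a Lipschitz domain of any dimension and for every bounded uncontrolled
potential, the equation is stably controllable for an open and dense set of $W$
in $L^\infty$.
\end{abstract}

\section{Introduction}

This paper is about the control system
\begin{equation}\label{main}
i\frac{\partial\psi}{\partial t}(t,x)=(-\Delta+V(x)+u(t)W(x))\psi(t,x),
\qquad u(t)\in U,
\end{equation}
on a bounded domain $\Om\subset\R^d$, $d\ge1$, with Dirichlet boundary
conditions. The potentials $V$ and $W$ are real and bounded, and $U\subset\R$
has at least two elements.

Exact controllability in $L^2(\Om)$ being impossible \cite{BMS}, one looks for
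approximate controllability. Chambrion, Mason, Sigalotti and Boscain \cite{CMSB}
obtained it when the spectrum of $-\Delta+V$ is non-resonant and $W$ connects
all the eigenfunctions. Their hypotheses were weakened in \cite{BCCS,BCS}, and
other criteria are due to Nersesyan \cite{Ner} and Keyl \cite{Keyl}. Mason and
Sigalotti \cite{MS} showed that the hypotheses of \cite{CMSB} hold on residual
sets of potentials (see also \cite{Ner,PS}).

Each of these criteria is an infinite list of conditions, and so it does not
provide a neighborhood of a given system made of controllable systems. Yet $V$
and $W$ are only known with finite precision, and \eqref{main} neglects small
terms such as stray magnetic fields. In finite dimension this causes no trouble.
There controllability amounts to the non-vanishing of a determinant, it holds on
an open and dense set, and the distance to uncontrollability is a useful
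quantity \cite{BBZ}. In infinite dimension a small perturbation could create a
symmetry that only involves very high energies. Nor can one rely on truncations:
the harmonic oscillator is not controllable, although all its Galerkin
approximations are \cite{MR}.

Some robustness is known in special situations. For $d=1$, spectral asymptotics
can make the hypotheses open in strong norms, as happens for the local result of
\cite{BL}. On tori and Euclidean spaces, with several prescribed controlled
potentials, controllability holds for whole classes of $V$ \cite{BP}. With two
or three controls, the criterion of \cite{BGRS} rests on conical eigenvalue
intersections, each of which is stable, but infinitely many are needed. We know
of no earlier result giving a nonempty $L^\infty$-open set of controllable pairs
$(V,W)$ for \eqref{main}.

Our aim is to show that the finite-dimensional picture is restored by a
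geometric condition on $W$, which we call \emph{non-trapping}. For continuous
$W$, on a smooth domain without contacts of infinite order, it says that the
complement of every level set of $W$ satisfies the geometric control condition
of Bardos, Lebeau and Rauch \cite{BLR}. Controllability will always mean
approximate controllability of density matrices. We call it \emph{stable} if it
survives every symmetric perturbation of $-\Delta+V$ that is small from $H^1_0$
to $L^2$, combined with every self-adjoint perturbation of $W$ that is small in
operator norm. We prove three results.
\begin{itemize}
\item If $W$ is non-trapping, controllability is equivalent to a rank condition
on the modes below an energy that depends only on $\Om$, $W$ and a bound on $V$
(Theorem~\ref{finite}). In particular, it is enough to check finitely many
non-resonance and coupling conditions (Corollary~\ref{test}).
\item If $W$ is non-trapping, controllability is stable whenever it holds. If
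$W\in\cC(\Omb)$ fails to be non-trapping, it is never stable
(Theorem~\ref{stable}).
\item If $\Om$ is Lipschitz, then for every $V\in L^\infty(\Om)$ stable
controllability holds for an open and dense set of $W\in L^\infty(\Om)$
(Theorem~\ref{dense}, which also treats the $\cC^m$ topologies and the
dependence on $V$).
\end{itemize}

The proof uses no information on individual high eigenvalues. It is a descent on
the energy. We first show that, if $W$ is non-trapping, a bounded kick moves a
fixed fraction of any highly excited eigenstate to lower energy. The reason is
the conflict between finite propagation speed and one-sided spectrum, familiar
from Hegerfeldt's theorem \cite{Heg}. Hence every nonzero invariant subspace
reaches down to bounded energy. This is not yet enough, since a system without
invariant subspaces may still be uncontrollable, as two non-interacting
particles are. We exclude this by a second descent, applied to the subspace on
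which a suitable element of the Lie algebra of the system attains its norm. It
shows that this element has rank one.

Section~\ref{s-frame} contains the definitions and the preliminary facts. The
reduction to finitely many modes is carried out in Section~\ref{s-finite}.
Section~\ref{s-stable} deals with stability and Section~\ref{s-dense} with
density. In Section~\ref{s-concl} we discuss what our results leave out.

\section{Mathematical framework}\label{s-frame}

\subsection{Notations and definition of controllability}

Throughout, $\Om\subset\R^d$ is nonempty, open, bounded and connected, and
potentials are real-valued. We set $\cH=L^2(\Om,\C)$, with scalar product
antilinear in the first argument, and write $vw^*$ for the operator
$\xi\mapsto\la w,\xi\ra v$. The space $\cB$ of bounded operators on $\cH$ is the
dual of the trace class, which defines its weak-$*$ topology. The Dirichlet
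Laplacian $-\Delta$ has domain $D=\{\psi\in H^1_0(\Om,\C)\mid\Delta\psi\in\cH\}$
and eigenvalues $\nu_1\le\nu_2\le\cdots$. We let $P=\sqrt{-\Delta}$, so that
$\|P\psi\|=\|\nabla\psi\|$.

A \emph{system} is a pair $(H,B)$ of self-adjoint operators on $\cH$, where $H$
is bounded from below with compact resolvent and $B$ is bounded. We denote by
$\lb_1\le\lb_2\le\cdots$ the eigenvalues of $H$, with multiplicity, and put
\[
\Pi_E=\one_{(-\infty,E]}(H),\qquad B(t)=e^{itH}Be^{-itH}.
\]
A \emph{propagator} is a finite product of operators $e^{-it(H+uB)}$ with $t>0$
and $u\in U$. A \emph{density matrix} is a non-negative operator of trace one.

\begin{defn}
The system $(H,B)$ is controllable if, for every density matrix $\rho$, every
unitary operator $Z$ and every $\eta>0$, some propagator $g$ satisfies
$\|g\rho g^*-Z\rho Z^*\|<\eta$. A pair of potentials $(V,W)$ is controllable if
$(-\Delta+V,W)$ is.
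\end{defn}

This is the notion whose genericity is established in \cite{MS}.

\subsection{Basic facts}

Let $G$ be the closure of the set of propagators in the unitary group of $\cH$,
endowed with the strong topology. By a \emph{bracket} we mean an iterated
commutator of operators $B(t_1),\dots,B(t_p)$, $p\ge1$. Let $\g=\g(H,B)$ be the
weak-$*$ closure of the complex span of all brackets. The adjoint is weak-$*$
continuous and the product is separately weak-$*$ continuous. Hence $\g$ is a
Lie algebra, closed under adjoints.

The proof of (i) below follows Keyl \cite{Keyl}. The converse part of (ii)
adapts the link between controllability and observability known in finite
dimension \cite{DA}.

\begin{prop}\label{lie}
(i) $G$ is a group. It contains $e^{itH}$ for $t\in\R$ and $e^{iA}$ for every
self-adjoint $A\in\g$, and $g\g g^*=\g$ for every $g\in G$.

(ii) $(H,B)$ is controllable if and only if $\g=\cB$. In this case $G$ is the
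whole unitary group. In particular, controllability does not depend on $U$.
\end{prop}

\begin{proof}
(i) For $u\in U$, the closure of $\{e^{-it(H+uB)}\mid t>0\}$ is a closed
subsemigroup of the compact group of unitaries that are diagonal in an
eigenbasis of $H+uB$. It is therefore a group, and so is $G$. Trotter's formula
\cite[Theorem VIII.31]{RS}, applied with two values of $u$, gives $e^{itB}\in G$
and then $e^{itH}\in G$.

Let $\mathfrak a$ be the set of bounded self-adjoint $A$ such that
$e^{itA}\in G$ for all $t$. It contains every $B(t)$. By the product and
commutator formulas, it is a real vector space closed under $i[\cdot,\cdot]$. It
is strongly closed, because $A\mapsto e^{iA}$ is strongly continuous on bounded
self-adjoint operators \cite[Proposition 2.3]{Keyl}. Being convex, it is also
closed in the weak operator topology. Thus it contains all self-adjoint elements
of $\g$.

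The unitaries that normalize $\g$ form a closed group. This group contains
$e^{itH}$ and $e^{itB}$, hence $G$ by Trotter's formula.

(ii) If $\g=\cB$, then $G$ contains all unitaries by (i). Controllability
follows, since $g\mapsto g\rho g^*$ is continuous in norm for compact $\rho$.

Suppose now that the system is controllable and $\g\ne\cB$. Then some
self-adjoint $\sigma\ne0$ of trace class satisfies $\tr(A\sigma)=0$ for all
$A\in\g$. By (i), $\tr(Bg\sigma g^*)=0$ for all $g\in G$. Take a density matrix
$\rho$ that is diagonal in an eigenbasis of $\sigma$, with distinct positive
eigenvalues. Given a unitary $Z$, choose $g_n\in G$ with
$g_n\rho g_n^*\to Z\rho Z^*$ in norm. Each eigenprojection converges, so
$g_n\sigma g_n^*\to Z\sigma Z^*$ in trace norm. Hence $\tr(BZ\sigma Z^*)=0$ for
every $Z$. Differentiating with respect to $Z$, we find that $B$ commutes with
every $Z\sigma Z^*$. So $B$ commutes with all orthogonal projections of some
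fixed finite positive rank, and must be scalar. But then the eigenprojections of
$H$ are fixed by all propagators, which contradicts controllability.
\end{proof}

\begin{defn}
Let $\Pi$ be an orthogonal projection of finite rank. The system $(H,B)$
satisfies the rank condition on $\Pi$ if $\Pi\g\Pi=\Pi\cB\Pi$.
\end{defn}

Equivalently, if $\Pi$ has rank $n$, there are $n^2$ brackets whose compressions
to $\Pi\cH$ are linearly independent. Note that the brackets are taken before
compressing. The rank condition on $\Pi$ implies the one on any smaller
projection.

\begin{lem}\label{cont}
Suppose that $H_n\to H$ in the strong resolvent sense, $B_n\to B$ strongly and
$\Pi^{(n)}\to\Pi$ in norm. If $(H,B)$ satisfies the rank condition on $\Pi$,
then $(H_n,B_n)$ satisfies it on $\Pi^{(n)}$ for large $n$.
\end{lem}

\begin{proof}
The $B_n$ are uniformly bounded and $e^{itH_n}\to e^{itH}$ strongly. So each
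bracket converges strongly, and its compression converges in norm. Moreover
$\Pi^{(n)}$ and $\Pi$ eventually have the same rank.
\end{proof}

We shall also use an inequality of Davis--Kahan type \cite{DK}.

\begin{lem}\label{sylv}
Let $A,A'$ be self-adjoint and bounded from below, and let $Z\in\cB$ map $D(A')$
into $D(A)$. If $\mu<\lb$ and $Q=\one_{(-\infty,\mu]}(A')$, then
\[
(\lb-\mu)\,\|\one_{[\lb,\infty)}(A)ZQ\|\le\|(AZ-ZA')Q\|.
\]
\end{lem}

\begin{proof}
After adding the same constant to $A,A',\lb,\mu$, we have $A'\ge0$ and
$\mu\ge0$. The operator $Y=\one_{[\lb,\infty)}(A)ZQ$ satisfies
$AY=YA'Q+\one_{[\lb,\infty)}(A)(AZ-ZA')Q$. Hence
$\lb\|Y\|\le\|AY\|\le\mu\|Y\|+\|(AZ-ZA')Q\|$.
\end{proof}

\subsection{Stability and non-trapping: definitions}

\begin{defn}\label{d-stable}
Let $V,W\in L^\infty(\Om)$. An $\eps$-perturbation of $(V,W)$ is a system
\[
(-\Delta+V+K_0,\;W+K_1),
\]
where $K_0:H^1_0(\Om,\C)\to\cH$ is symmetric with
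$\|K_0\psi\|\le\eps\|\nabla\psi\|$, and $K_1\in\cB$ is self-adjoint with
$\|K_1\|\le\eps$. The pair $(V,W)$ is stably controllable if, for some $\eps>0$,
all its $\eps$-perturbations are controllable.
\end{defn}

By the Kato--Rellich theorem the perturbed drift is self-adjoint on $D$, and it
has compact resolvent. The definition covers errors on $V$ and $W$ that are
small in $L^\infty$ (by Poincar\'e's inequality), magnetic potentials that are
small in $W^{1,\infty}$, and small nonlocal terms. In particular, the stably
controllable pairs form an open subset of $L^\infty(\Om)\times L^\infty(\Om)$.

For $S\subset\Omb$ let $S_\delta=\{x\in\Omb\mid\dist(x,S)\le\delta\}$.

\begin{defn}\label{d-nt}
A set $S\subset\Omb$ is non-trapping if there exist $\delta,C,k_0>0$ such that
\begin{equation}\label{nt}
k\|\psi\|\le C\|(\Delta+k^2)\psi\|
\end{equation}
for all $k\ge k_0$ and all $\psi\in D$ vanishing outside $S_\delta$. A potential
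$W\in L^\infty(\Om)$ is non-trapping if for every $c\in\R$ there is $\eta>0$
such that $\{|W-c|<\eta\}$ is contained, up to a null set, in a non-trapping
set.
\end{defn}

By compactness $\eta$ can be chosen independent of $c$. Consequently the
non-trapping potentials form an open subset of $L^\infty(\Om)$. Constants are
not among them, as one sees by testing \eqref{nt} on eigenfunctions. Subsets and
small neighborhoods of a non-trapping set are non-trapping. Hence
$W\in\cC(\Omb)$ is non-trapping if and only if all its level sets in $\Omb$ are.

We now give the geometric meaning of this condition. Call $\Om$ \emph{regular}
if $\partial\Om$ is of class $\cC^\infty$ and has no contact of infinite order
with a straight line. Domains with analytic boundary are regular. On a regular
domain the generalized billiard flow of Melrose and Sj\"ostrand \cite{MeSj} is a
continuous flow on a compact space. We call \emph{rays} the projections to
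$\Omb$ of its complete orbits. A ray is straight inside $\Om$ and is reflected
when it hits $\partial\Om$ transversally. On any time interval that it spends in
$\partial\Om$, it is a unit speed geodesic of $\partial\Om$. The next theorem is
the characterization of observability of the wave equation by the geometric
control condition \cite{BLR,Leb}, written in its equivalent resolvent form
\cite{Liu,Mil}.

\begin{theorem}[Geometric control]\label{blr}
Let $\Om$ be regular and $f\in\cC^\infty(\Omb)$ be non-negative. Every ray meets
$\{f>0\}$ if and only if there is $C>0$ such that, for all large $k$ and all
$\psi\in D$,
\begin{equation}\label{res}
k\|\psi\|\le C\big(\|(\Delta+k^2)\psi\|+k\|f\psi\|\big).
\end{equation}
\end{theorem}

\begin{prop}\label{rays}
Let $\Om$ be regular. A potential $W\in\cC(\Omb)$ is non-trapping if and only if
it is not constant along any ray.
\end{prop}

\begin{proof}
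We show that a compact set $S\subset\Omb$ is non-trapping if and only if it
contains no ray. If $S$ contains no ray, then by compactness neither does
$S_\delta$ for small $\delta$. Applying Theorem~\ref{blr} to a function $f$ with
zero set $S_\delta$, we get \eqref{nt}.

Conversely, assume \eqref{nt}. Take smooth functions $\zeta,f:\Omb\to[0,1]$ with
$\zeta=1$ on $S_{\delta/2}$, $\zeta=0$ outside $S_\delta$, $f=0$ on $S$ and
$f=1$ outside $S_{\delta/4}$. For $k\ge1$, Caccioppoli's inequality bounds
$\|[\Delta,\zeta]\psi\|$ by a multiple of $\|(\Delta+k^2)\psi\|+k\|f\psi\|$.
Applying \eqref{nt} to $\zeta\psi$ and using $\|(1-\zeta)\psi\|\le\|f\psi\|$, we
obtain \eqref{res}. So every ray leaves $S$.
\end{proof}

Theorem~\ref{blr} is used only in the statements that mention regular domains.

\section{Finitely many modes decide controllability when $W$ is
non-trapping}\label{s-finite}

For $M\ge0$ and $0<\eps\le1$, let $\cP(W,M,\eps)$ be the class of systems
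$(H,B)$ such that $H=-\Delta+K$, with $K$ symmetric on $H^1_0(\Om,\C)$, and
\[
\|K\psi\|\le\eps\|\nabla\psi\|+M\|\psi\|,\qquad\|B-W\|\le\eps.
\]
The main result of the paper is the following. It requires no regularity of
$\partial\Om$.

\begin{theorem}\label{finite}
Let $W\in L^\infty(\Om)$ be non-trapping and let $M\ge0$. There exist $\eps>0$
and $E>0$ such that a system in $\cP(W,M,\eps)$ is controllable if and only if
it satisfies the rank condition on its spectral projection $\Pi_E$.
\end{theorem}

In this section \emph{uniform} means independent of the system in $\cP(W,M,1)$.
Set $M'=M+1$. In the sense of quadratic forms,
\begin{equation}\label{forms}
\tfrac12P^2-M'\le H\le\tfrac32P^2+M'.
\end{equation}
This has three consequences.
\begin{itemize}
\item[(U1)] $\frac12\nu_j-M'\le\lb_j\le\frac32\nu_j+M'$ for every $j$.
\item[(U2)] For each $L$, the unit ball of $\Pi_L\cH$ lies in a uniform compact
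subset of $\cH$.
\item[(U3)] $\|\xi-\Pi_L\xi\|\to0$ as $L\to\infty$ and $\|e^{itH}\xi-\xi\|\to0$
as $t\to0$, uniformly with respect to the system and to $\xi$ in any compact
subset of $\cH$.
\end{itemize}
The first two follow from the min-max principle and Rellich's theorem. For
(U3), it suffices by density to consider a single $\xi\in H^1_0(\Om,\C)$. The
first absolute moment of its spectral measure is uniformly bounded by
\eqref{forms}, and $|e^{it\lb}-1|^2\le2|t\lb|$.

The proof of Theorem~\ref{finite} relies on an analytic estimate and on an
algebraic lemma, to which the next two subsections are devoted.

\subsection{A kick lowers the energy of every highly excited state}

\begin{prop}\label{descent}
Let $W$ be non-trapping and $M\ge0$. There exist positive constants
$\kappa,s_0,c,\Lambda,\eps_0$ with the following property. If
$(H,B)\in\cP(W,M,\eps_0)$ and $H\psi=\lb\psi$, with $\|\psi\|=1$ and
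$\lb\ge\Lambda$, then
\begin{equation}\label{kick}
\big\|\Pi_{\lb-c\sqrt\lb}\;e^{isB}\psi\big\|\ge\kappa
\qquad\text{for some }s\in[-s_0,s_0].
\end{equation}
\end{prop}

We first show that a function supported in a non-trapping set cannot have much
mass near the frequency $k$ unless it has some below.

\begin{lem}\label{uncert}
Let $S$ satisfy \eqref{nt} with constants $\delta,C,k_0$, and let $\theta>0$.
There exist $r,C_1,k_1>0$, depending only on $\delta,C,k_0,\theta$, such that
\[
\|\one_{[k-r,k+r]}(P)v\|\le\theta\|v\|+C_1\|\one_{[0,k-r]}(P)v\|
\]
for all $k\ge k_1$ and all $v\in\cH$ vanishing outside $S$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{uncert}]
Let $R=16C/(\theta\delta^2)$ and $k\ge k_1=\max\{k_0,4R\}$. Consider
\[
\chi(\tau)=\frac{4\sin^2\big(\frac\delta2\sqrt{\tau(\tau+2R)}\,\big)}
{\delta^2\,\tau(\tau+2R)},\qquad F(z)=\chi(z-k)+\chi(-z-k).
\]
The function $\chi$ is entire, of exponential type at most $\delta$. It is
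non-negative and $O(\tau^{-2})$ on $\R$, and $\chi(0)=1$. Since $F$ is even, the
Paley--Wiener theorem gives $F(z)=\int_{-\delta}^\delta\varphi(t)\cos(tz)\,dt$
with $\varphi$ continuous. The Dirichlet wave equation has propagation speed at
most one on any open set (see, e.g., \cite{Sik}). Therefore $w=F(P)v$ vanishes
outside $S_\delta$.

Put $q(\tau)=\tau(\tau+2k)\chi(\tau)$, so that
$(z^2-k^2)F(z)=q(z-k)+q(-z-k)$. If $\tau\ge0$ or $\tau\le-4R$, then
$|\tau+2R|\ge2R$ and
\begin{equation}\label{qbound}
|q(\tau)|\le\frac4{\delta^2}\Big(1+\frac{2k-2R}{|\tau+2R|}\Big)
\le\frac{4k}{R\delta^2}.
\end{equation}
On $[-4R,0]$ we have $|q(\tau)|\le2k|\tau|\chi(\tau)\le C'k$, where
$C'=8R\max_{\R}\chi$. Choose $r\in(0,R)$ so small that $\chi\ge1/2$ and
$2|\tau|\chi(\tau)\le4/(R\delta^2)$ on $[-r,r]$. Then
$|q|\le4k/(R\delta^2)$ on $[-r,0]$ as well. For $z\ge0$ we have $-z-k\le-4R$,
and so
\[
|(z^2-k^2)F(z)|\le\frac{8k}{R\delta^2}+C'k\,\one_{[0,k-r]}(z).
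\]
In particular $w\in D$. Since $F\ge1/2$ on $[k-r,k+r]$, inequality \eqref{nt}
gives
\[
\tfrac12\|\one_{[k-r,k+r]}(P)v\|\le\|w\|
\le\frac{8C}{R\delta^2}\|v\|+CC'\|\one_{[0,k-r]}(P)v\|.
\]
This is the claim, with $C_1=2CC'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{descent}]
Choose $f_1,\dots,f_p\in\cC_c^\infty(\R,[0,1])$, with sum equal to one on the
spectrum of $W$, such that each $f_j(W)$ vanishes almost everywhere outside a
non-trapping set. We may use the same $\delta,C,k_0$ for these $p$ sets. Apply
Lemma~\ref{uncert} with $\theta=1/(2p)$ and write
\[
Q=\one_{[0,k-r]}(P),\qquad Q'=\one_{[k-r,k+r]}(P).
\]
For $k\ge k_1$, every unit vector $\xi\in Q'\cH$ satisfies
\[
1=\sum_j\la\xi,Q'f_j(W)\xi\ra\le\frac12+C_1\sum_j\|Qf_j(W)\xi\|.
\]
Write $f_j(W)=\int\hat f_j(s)e^{isW}ds$ and choose $s_0>0$ with
$\sum_j\int_{|s|>s_0}|\hat f_j|\le1/(4C_1)$. Setting
$\kappa=(16C_1\sum_j\|\hat f_j\|_{L^1})^{-1}$, we obtain
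\begin{equation}\label{free}
\max_{|s|\le s_0}\|Qe^{isW}\xi\|\ge4\kappa\|\xi\|
\qquad\text{for every }\xi\in Q'\cH.
\end{equation}

Now let $(H,B)\in\cP(W,M,\eps_0)$ and let $\psi$ be a unit eigenvector with
eigenvalue $\lb=k^2$, where $k\ge\max\{k_1,\sqrt{M'}\}$. Put
$\gamma=2(\eps_0+M/k)/r$. By \eqref{forms}, $\|P\psi\|\le2k$, so
$\|(P^2-k^2)\psi\|=\|K\psi\|\le2\eps_0k+M$. Since $|z^2-k^2|\ge rk$ for $z\ge0$
outside $[k-r,k+r]$, it follows that
\[
\|\psi-Q'\psi\|\le\gamma.
\]
Moreover $\|KQ\|\le\eps_0k+M$ and $(\lb-rk/2)-(k-r)^2\ge rk/2$.
Lemma~\ref{sylv}, with $A=H$, $A'=P^2$ and $Z=1$, yields
\[
\|(1-\Pi_{\lb-rk/2})Q\|\le\gamma.
\]
Finally, $\|e^{isB}-e^{isW}\|\le s_0\eps_0$ for $|s|\le s_0$. Applying
\eqref{free} to $\xi=Q'\psi$, we find $s\in[-s_0,s_0]$ such that
\[
\|\Pi_{\lb-rk/2}\,e^{isB}\psi\|\ge\|Qe^{isB}\psi\|-\gamma
\ge4\kappa(1-\gamma)-s_0\eps_0-2\gamma.
\]
The right-hand side is at least $\kappa$ if $\eps_0$ is small and $\lb$ is
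large. This proves \eqref{kick} with $c=r/2$.
\end{proof}

\subsection{Root vectors of the Lie algebra}\label{s-roots}

Here $(H,B)$ is an arbitrary system. We adapt to $\g$ the classical root
decomposition (see \cite{NS} for its use in infinite dimension).

By Zorn's lemma there is a maximal set $\ft$ of self-adjoint elements of $\g$
that commute with each other and with all $e^{itH}$. It is a real vector space.
The eigenspaces of $H$ are finite-dimensional, so $H$ and $\ft$ are diagonal in
a common orthonormal basis $(\phi_j)_{j\in\N}$, with $H\phi_j=\lb_j\phi_j$. The
\emph{weight} of $\phi_j$ is the linear form
\[
\mu_j(t,A)=t\lb_j+\la\phi_j,A\phi_j\ra,\qquad(t,A)\in\R\times\ft.
\]
A \emph{weight vector} is a nonzero combination of vectors $\phi_j$ of the same
weight. It is an eigenvector of $H$, and we call the eigenvalue its energy.

Let $\al$ be a difference of two weights. For $A\in\cB$, denote by $A_\al$ the
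operator whose $(j,l)$ entry is $\la\phi_j,A\phi_l\ra$ if $\mu_j-\mu_l=\al$, and
zero otherwise. The closure $T$ of $\{e^{itH}e^{iA}\mid t\in\R,\,A\in\ft\}$ is a
compact abelian subgroup of $G$, on which $e^{i\al}$ defines a character
$\chi_\al$. With respect to the Haar probability of $T$ we have
$A_\al=\int_T\overline{\chi_\al(g)}\,gAg^*\,dg$. By Proposition~\ref{lie},
\begin{equation}\label{avg}
\|A_\al\|\le\|A\|,\qquad\text{and}\qquad A\in\g\ \Longrightarrow\ A_\al\in\g.
\end{equation}
Let $\g_\al=\{A_\al\mid A\in\g\}$. The maximality of $\ft$ gives
$\g_0=\ft+i\ft$.

\begin{lem}\label{root}
(i) If the rank condition holds on $\Pi_E$, then the weights $\mu_j$ with
$\lb_j\le E$ form a linearly independent family.

(ii) Let $\al=\mu_b-\mu_a$ with $\lb_b>\lb_a$, and assume $\g_\al\ne\{0\}$. Then
$\g_\al=\C X$, where $X$ can be normalized so that $h=[X,X^*]$ satisfies
$[h,X]=2X$. With this normalization the spectrum of $X^*X$ is a finite set of
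integers.
\end{lem}

\begin{proof}
(i) Any real diagonal matrix on $\Pi_E\cH$ is the compression of a self-adjoint
$A\in\g$. The operator $A_0\in\ft$ has the same diagonal entries as $A$. So the
weights in question take arbitrarily prescribed values on $\{0\}\times\ft$.

(ii) Take $X\in\g_\al\setminus\{0\}$. Then $h=[X,X^*]\in\ft$, so $[h,X]=\gamma
X$ with $\gamma=\al(0,h)\in\R$. Let $\phi$ be a basis vector of least energy
such that $X\phi\ne0$. Since $X^*$ lowers the energy, $XX^*\phi=0$, that is,
$X^*\phi=0$. By induction,
\[
X^*X\,X^n\phi=\sum_{l=0}^n\big(\|X\phi\|^2-l\gamma\big)\,X^n\phi,\qquad n\ge0.
\]
If $\gamma\le0$, no $X^n\phi$ vanishes and $X^*X$ is unbounded, which is absurd.
Thus $\gamma>0$, and we rescale $X$ to have $\gamma=2$. Then $(X,h,X^*)$ is an
$\mathfrak{sl}_2$-triple.

The operators $X$ and $X^*$ shift the eigenvalues of the bounded diagonal
operator $h$ by $\pm2$, so they are nilpotent. Hence each $\phi_j$ lies in a
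finite-dimensional $\mathfrak{sl}_2$-module. On such a module $X^*X$ is
diagonalizable with integer eigenvalues. This proves the claim on the spectrum.

Likewise, every $Y\in\g_\al$ satisfies $[h,Y]=2Y$ and generates a
finite-dimensional module under the adjoint action. In such a module
$(\ad X^*)^2$ is injective on the eigenspace of $\ad h$ for the eigenvalue $2$.
So $(\ad X^*)^2$ is injective on $\g_\al$. It maps $\g_\al$ into
$[X^*,\g_0]\subset\C X^*$, and therefore $\dim\g_\al=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{finite}}

The rank condition is necessary by Proposition~\ref{lie}. To prove that it is
sufficient, take $\kappa,s_0,c,\Lambda,\eps_0$ from Proposition~\ref{descent}.
Let $(H,B)\in\cP(W,M,\eps)$, where for the moment
$\eps\le\min\{\eps_0,\kappa/(4s_0)\}$. We use the basis $(\phi_j)$ of
Section~\ref{s-roots}.

\medskip\noindent\emph{Step 1: a coupling at bounded energy.}
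We claim that there are uniform constants $L,\beta>0$ and indices $a,b$ such
that
\begin{equation}\label{ab}
\lb_a<\lb_b\le L,\qquad|\la\phi_b,B\phi_a\ra|\ge\beta.
\end{equation}
By (U1), $H$ has an eigenvalue $\lb\in[\Lambda,L_0]$, with $L_0$ uniform. Let
$Q=\one_{(-\infty,\lb)}(H)$ and $B'=QBQ+(1-Q)B(1-Q)$. As
$Qe^{isB'}(1-Q)=0$, inequality \eqref{kick} gives
\[
\kappa\le s_0\|B-B'\|=s_0\|(1-Q)BQ\|.
\]
By (U2) and (U3) there is a uniform $L\ge L_0$ with
$\|(1-\Pi_L)WQ\|\le\kappa/(4s_0)$. Hence $\|(\Pi_L-Q)BQ\|\ge\kappa/(2s_0)$. The
rank of $\Pi_L$ has a uniform bound $n$, by (U1). So \eqref{ab} holds with
$\beta=\kappa/(2ns_0)$.

\medskip\noindent\emph{Step 2: choice of $\eps$ and $E$.}
Let $w_0=\|W\|_\infty+1$ and $m_0=(w_0/\beta)^2$. Fix $\eta>0$ such that
\begin{equation}\label{eta}
2m_0^{3/4}\eta^{1/2}+\eta\le\kappa/3,
\end{equation}
and then fix $\eps$ as above with, in addition, $\eps\le\eta/(4s_0)$. For
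$\tau>0$ and $A\in\cB$ put $A^\tau=\frac1\tau\int_0^\tau e^{itH}Ae^{-itH}dt$.
Note that $B^\tau\in\g$. If $\phi\in\Pi_L\cH$ is a unit vector and $|s|\le s_0$,
Duhamel's formula gives
\[
\|(e^{isB}-e^{isB^\tau})\phi\|\le2s_0\eps
+s_0\max_{|s'|\le s_0}\|(W-W^\tau)e^{is'W}\phi\|.
\]
By (U2), the vectors $e^{is'W}\phi$ and $We^{is'W}\phi$ lie in a uniform compact
set. By (U3) we can thus fix a uniform $\tau>0$ such that the operators
$g_s=e^{-isB^\tau}e^{isB}\in G$ satisfy
\begin{equation}\label{fix}
\|g_s\phi_a-\phi_a\|\le\eta,\qquad\|g_s\phi_b-\phi_b\|\le\eta
\qquad(|s|\le s_0).
\end{equation}

Next, $\|e^{itH}B^\tau e^{-itH}-B^\tau\|\le2w_0|t|/\tau$. For $|s|\le s_0$ the
operator $Z=e^{-isB^\tau}$ therefore satisfies
$\|e^{itH}Ze^{-itH}-Z\|\le2s_0w_0|t|/\tau$. So $Z$ preserves $D(H)$ and
$\|[H,Z]\|\le2s_0w_0/\tau$. Applying Lemma~\ref{sylv} and taking adjoints, we
find a uniform $\Lambda_1\ge L$ such that
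\begin{equation}\label{slow}
\big\|\Pi_{\lb-c\sqrt\lb}\;e^{isB^\tau}\one_{[\lb,\infty)}(H)\big\|
\le\frac{2s_0w_0}{\tau c\sqrt\lb}\le\frac\kappa3
\qquad(\lb\ge\Lambda_1,\ |s|\le s_0).
\end{equation}
We set $E=\Lambda_1+L+M'$, and assume from now on the rank condition on $\Pi_E$.

\medskip\noindent\emph{Step 3: $\g$ contains $\phi_b\phi_a^*$.}
Let $\al=\mu_b-\mu_a$. By \eqref{ab}, $B_\al\ne0$. Take $X$ as in
Lemma~\ref{root}(ii). The $(l,j)$ entry of $X$ vanishes unless
$\mu_l+\mu_a=\mu_j+\mu_b$. If this relation holds and $\lb_j\le\Lambda_1$, then
$\lb_l\le E$, and Lemma~\ref{root}(i) forces $j=a$ and $l=b$. Hence
\begin{equation}\label{low}
X\phi_j=0\qquad\text{whenever }j\ne a\text{ and }\lb_j\le\Lambda_1.
\end{equation}
For the same reason $X^*\phi_a=0$, and $X\phi_a$ is a multiple of $\phi_b$,
nonzero by \eqref{ab}. Since $X\phi_b=0$, the vector $\phi_a$ generates a
two-dimensional $\mathfrak{sl}_2$-module. So $h\phi_a=-\phi_a$, that is,
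$\|X\phi_a\|=1$. Multiplying $X$ by a phase, we may assume $X\phi_a=\phi_b$.
Because $\g_\al=\C X$, we then have
\begin{equation}\label{coef}
A_\al=\la\phi_b,A\phi_a\ra X\qquad\text{for every }A\in\g.
\end{equation}
Taking $A=B$ and using \eqref{avg}, we see that the integer $m=\|X\|^2$ is at
most $m_0$.

Let $\cM=\ker(X^*X-m)$ and $\cM'=\cM\cap\phi_a^\perp$. The operator $X^*X$
preserves the weights and fixes $\phi_a$. Hence $\cM'$ is spanned by weight
vectors and $\cM\subset\cM'\oplus\C\phi_a$. We shall prove that $\cM'=\{0\}$.
Then $\cM=\C\phi_a$, so that $m=1$ and $X^*X$ is the projection on $\phi_a$.
This gives $X=\phi_b\phi_a^*$, as required.

Suppose that $\cM'\ne\{0\}$. Let $\psi\in\cM'$ be a unit weight vector of least
energy $\lb$. Then $\cM'$ lies in the range of $\one_{[\lb,\infty)}(H)$, and
$\lb>\Lambda_1$ by \eqref{low}. Let $|s|\le s_0$ and $g=g_s$. We apply
\eqref{coef} to $A=g^*Xg\in\g$. The weights of $X\psi$ and $\psi$ differ by
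$\al$, so
\[
\la gX\psi,Xg\psi\ra=\la X\psi,A_\al\psi\ra=\zeta m,
\qquad\text{where }\zeta=\la g\phi_b,Xg\phi_a\ra.
\]
It follows that $\|Xg\psi\|^2\ge|\zeta|^2m$. On the other hand $X^*X\le m-1$ on
$\cM^\perp$, which gives $\|Xg\psi\|^2\le m-\dist(g\psi,\cM)^2$. By \eqref{fix},
$|\zeta-1|\le2\sqrt m\,\eta$. Therefore
\[
\dist(g\psi,\cM)^2\le m(1-|\zeta|^2)\le2m|1-\zeta|\le4m_0^{3/2}\eta.
\]
Also, $|\la\phi_a,g\psi\ra|=|\la\phi_a-g\phi_a,g\psi\ra|\le\eta$. By \eqref{eta}
we conclude that $\dist(g\psi,\cM')\le\kappa/3$, and hence
\[
\|\one_{(-\infty,\lb)}(H)\,g_s\psi\|\le\kappa/3.
\]
Since $e^{isB}\psi=e^{isB^\tau}g_s\psi$, estimate \eqref{slow} now gives
$\|\Pi_{\lb-c\sqrt\lb}\,e^{isB}\psi\|\le2\kappa/3$ for every $|s|\le s_0$. This
contradicts \eqref{kick}.

\medskip\noindent\emph{Step 4: $\g=\cB$.}
(For a related argument, in the case where the control operators are themselves
of rank one, see Lonigro \cite{Lon}.) Consider the closed subspaces
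\[
\cK=\{v\in\phi_a^\perp\mid v\phi_a^*\in\g\},\qquad\cL=\cK\oplus\C\phi_a.
\]
They are invariant under $e^{itH}$, and $\phi_b\in\cK$. For $v,w\in\cK$, the
algebra $\g$ contains $v\phi_a^*$, $\phi_aw^*$ and their commutator
$vw^*-\la w,v\ra\phi_a\phi_a^*$. So it contains all traceless finite-rank
operators on $\cL$, extended by zero on $\cL^\perp$. In infinite dimension the
traceless finite-rank operators are weak-$*$ dense. By Proposition~\ref{lie} it
is thus enough to prove that $\cL=\cH$.

Let us first check that $A\phi_a\in\cL$ for every $A\in\g$. Put
$Q=1-\phi_a\phi_a^*-\phi_b\phi_b^*$. Since $h=\phi_b\phi_b^*-\phi_a\phi_a^*$,
the map $\ad h$ is diagonalizable on $\cB$, with eigenvalues $0,\pm1,\pm2$. Its
eigenprojections are polynomials in $\ad h$. Applying to $A$ the one that
corresponds to the eigenvalue $1$, we get
\[
(QA\phi_a)\phi_a^*+\phi_b(QA^*\phi_b)^*\in\g.
\]
The first term involves the weight differences $\mu_j-\mu_a$ and the second the
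differences $\mu_b-\mu_l$, with $j,l\notin\{a,b\}$. These never coincide.
Indeed, $\mu_j+\mu_l=\mu_a+\mu_b$ would imply $\lb_j,\lb_l\le2L+M'\le E$,
against Lemma~\ref{root}(i). By \eqref{avg}, each weight component of the first
term belongs to $\g$. Their sum converges in norm, so $QA\phi_a\in\cK$ and
$A\phi_a\in\cL$.

Next, let $A\in\g$ and $v\in\cK$, and let $z$ be the component of $Av$
orthogonal to $\cL$. Since $A^*\phi_a\in\cL$, the operator
\[
[A,v\phi_a^*]-z\phi_a^*=(Av-z)\phi_a^*-v(A^*\phi_a)^*
\]
is a traceless finite-rank operator on $\cL$. Hence $z\phi_a^*\in\g$, so that
$z\in\cK\cap\cL^\perp=\{0\}$. Thus $\cL$ is invariant under $\g$, and in
particular under $B$.

Finally, $\Pi_E\cL\subset\cL$, and the rank condition gives
$\Pi_E\cH=\Pi_E\,\g\phi_a\subset\cL$. If $\cL^\perp$ were not trivial, it would
contain an eigenvector of $H$ of least energy, and this energy would exceed
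$E\ge\Lambda$. As $\cL^\perp$ is invariant under $e^{isB}$, this contradicts
\eqref{kick}. Hence $\cL=\cH$. \qed

\section{Stable controllability and the non-trapping condition}\label{s-stable}

\begin{theorem}\label{stable}
Let $V,W\in L^\infty(\Om)$.

(i) If $(V,W)$ is controllable and $W$ is non-trapping, then $(V,W)$ is stably
controllable.

(ii) If $(V,W)$ is stably controllable and $W\in\cC(\Omb)$, then $W$ is
non-trapping.
\end{theorem}

\begin{proof}
Let $H=-\Delta+V$.

(i) Take $E$ from Theorem~\ref{finite} with $M=\|V\|_\infty$, and choose
$E'\ge E$ outside the spectrum of $H$. Let $(H_n,B_n)$ be any sequence of
$\eps_n$-perturbations of $(V,W)$ with $\eps_n\to0$. The $H_n$ are uniformly
bounded from below and
\[
\|(H_n-i)^{-1}-(H-i)^{-1}\|\le\eps_n\|P(H-i)^{-1}\|\to0.
\]
Hence $\one_{(-\infty,E']}(H_n)\to\one_{(-\infty,E']}(H)$ in norm. By
Proposition~\ref{lie} and Lemma~\ref{cont}, for large $n$ the system $(H_n,B_n)$
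satisfies the rank condition on $\one_{(-\infty,E']}(H_n)$. By
Theorem~\ref{finite} it is controllable for large $n$. Since the sequence was
arbitrary, $(V,W)$ is stably controllable.

(ii) Suppose that a level set $S=\{W=c\}$ fails to be non-trapping. Then there
are $k_n\to\infty$ and unit vectors $\psi_n\in D$, vanishing outside $S_{1/n}$,
with $\|(\Delta+k_n^2)\psi_n\|\le k_n/n$. Thus
\[
\|(H-k_n^2)\psi_n\|=o(k_n),\qquad\|(W-c)\psi_n\|\to0.
\]
Fix $\eps\in(0,1)$ and let $Q_n$ be the spectral projection of $H$ on
$[k_n^2-\eps k_n,k_n^2+\eps k_n]$. Then $\|\psi_n-Q_n\psi_n\|\to0$. So the unit
vectors $\varphi_n=Q_n\psi_n/\|Q_n\psi_n\|$ satisfy $\|(W-c)\varphi_n\|\to0$.
With $\pi_n=\varphi_n\varphi_n^*$, set
\[
K_0=(k_n^2-H)Q_n,\qquad K_1=-\pi_nW(1-\pi_n)-(1-\pi_n)W\pi_n.
\]
We have $\|K_1\|\le\|(W-c)\varphi_n\|\le\eps$ for large $n$. By Poincar\'e's
inequality there is $C$, depending only on $\Om$ and $V$, such that
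\[
(k_n^2-k_n)\|Q_n\psi\|^2\le\|(H+\|V\|_\infty)^{1/2}\psi\|^2
\le C^2\|\nabla\psi\|^2.
\]
Hence $\|K_0\psi\|\le\eps k_n\|Q_n\psi\|\le2C\eps\|\nabla\psi\|$ for large $n$.
But $\varphi_n$ is a common eigenvector of $H+K_0$ and $W+K_1$, so the perturbed
system is not controllable. As $\eps$ is arbitrary, $(V,W)$ is not stably
controllable.
\end{proof}

Together with Proposition~\ref{rays}, this gives a geometric characterization.

\begin{corol}\label{geom}
Let $\Om$ be regular, $V\in L^\infty(\Om)$ and $W\in\cC(\Omb)$. Then $(V,W)$ is
stably controllable if and only if it is controllable and $W$ is not constant
along any ray.
\end{corol}

Theorem~\ref{finite} also yields a finite version of the criteria of
\cite{CMSB,BCCS}. Below, $(\lb_j,\phi_j)$ are the eigenpairs of $-\Delta+V$.

\begin{corol}\label{test}
Let $W\in L^\infty(\Om)$ be non-trapping and $M\ge0$. There is $N\in\N$ with the
following property. Let $\|V\|_\infty\le M$, and assume that for some finite set
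$J\supset\{1,\dots,N\}$:
\begin{itemize}
\item[(a)] the graph on $J$ in which $j\ne k$ are adjacent when
$\la\phi_j,W\phi_k\ra\ne0$ is connected;
\item[(b)] if $j,j'\in J$, $k,l\in\N$ and $\lb_j+\lb_{j'}=\lb_k+\lb_l$, then
$\{j,j'\}=\{k,l\}$.
\end{itemize}
Then $(V,W)$ is stably controllable.
\end{corol}

Condition (b) involves only finitely many eigenvalues, because $\lb_k\to\infty$.

\begin{proof}
Take $E$ from Theorem~\ref{finite}. By (U1) there is $N$, independent of $V$,
with $\lb_N>E$. For $j\ne k$ in $J$, the weak-$*$ limit of
$\frac1\tau\int_0^\tau e^{-it(\lb_j-\lb_k)}W(t)\,dt$ as $\tau\to\infty$ belongs
to $\g$. By (b), it preserves $\cH_J=\mathrm{span}\{\phi_l\mid l\in J\}$ and
acts there as $\la\phi_j,W\phi_k\ra\,\phi_j\phi_k^*$. By (a), these restrictions
generate the Lie algebra of all traceless operators on $\cH_J$. Since $\Pi_E\cH$
is a proper subspace of $\cH_J$, the rank condition on $\Pi_E$ follows. We
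conclude by Theorems~\ref{finite} and~\ref{stable}.
\end{proof}

\section{Stable controllability on open and dense sets}\label{s-dense}

\begin{theorem}\label{dense}
(i) Let $\Om$ have Lipschitz boundary. For every $V\in L^\infty(\Om)$, the set
of $W$ such that $(V,W)$ is stably controllable is open and dense in
$L^\infty(\Om)$. In particular, the stably controllable pairs are open and dense
in $L^\infty(\Om)\times L^\infty(\Om)$.

(ii) Let $\Om$ be regular and $m\in\{0,1,\dots,\infty\}$. For every
$V\in L^\infty(\Om)$, the set of $W\in\cC^m(\Omb)$ such that $(V,W)$ is stably
controllable is open and dense in $\cC^m(\Omb)$.

(iii) Let $W$ be non-trapping and Lipschitz continuous. The set of $V$ such that
$(V,W)$ is stably controllable is open and dense in $L^\infty(\Om)$.
\end{theorem}

We shall use the following consequence of
\cite[Theorems 2.6 and 3.4, Corollary 4.4]{MS}.

\begin{theorem}[Mason--Sigalotti]\label{ms}
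The controllable pairs are dense in $L^\infty(\Om)\times L^\infty(\Om)$. If $W$
is Lipschitz continuous and non-constant, then $(V,W)$ is controllable for a
dense set of $V\in L^\infty(\Om)$.
\end{theorem}

We also need two lemmas.

\begin{lem}\label{ntdense}
Non-trapping potentials are dense in $L^\infty(\Om)$ if $\Om$ is Lipschitz, and
in $\cC^m(\Omb)$ if $\Om$ is regular.
\end{lem}

\begin{proof}
Let $\Om$ be Lipschitz. We first show, by a form of Morawetz's multiplier
argument \cite{Mor}, that every $y\in\Omb$ has a non-trapping neighborhood.
There exist $\varrho>0$ and $x_0\in\R^d$ such that $x\mapsto
x_0+e^\theta(x-x_0)$ sends $\Om\cap\{|x-y|<\varrho\}$ into $\Om$ for small
$\theta\ge0$. This is clear if $y\in\Om$. If $y\in\partial\Om$ and $\Om$ is
locally a Lipschitz epigraph in the direction $\mathbf e$, take
$x_0=y-\mathbf e$ and $\varrho$ small.

Let $\psi\in D$ vanish for $|x-y|>\varrho/2$, and extend it by zero to $\R^d$.
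For small $\theta\ge0$ the function
$\psi_\theta(x)=e^{-d\theta/2}\psi(x_0+e^{-\theta}(x-x_0))$ belongs to
$H^1_0(\Om,\C)$. Moreover $\|\psi_\theta-\psi\|\le C\theta\|\nabla\psi\|$, with
$C$ independent of $\psi$. Put $f=-(\Delta+k^2)\psi$ and
$q(\xi)=\|\nabla\xi\|^2-k^2\|\xi\|^2$. Then
\begin{align*}
(1-e^{-2\theta})\|\nabla\psi\|^2=q(\psi)-q(\psi_\theta)
&=-2\,\mathrm{Re}\la f,\psi_\theta-\psi\ra-q(\psi_\theta-\psi)\\
&\le2C\theta\|f\|\,\|\nabla\psi\|+k^2C^2\theta^2\|\nabla\psi\|^2.
\end{align*}
Dividing by $\theta$ and letting $\theta\to0$, we get
$\|\nabla\psi\|\le C\|f\|$. Since $k^2\|\psi\|^2=\|\nabla\psi\|^2-\la f,\psi\ra$,
Poincar\'e's inequality gives \eqref{nt}. So $\Omb\cap\{|x-y|<\varrho/4\}$ is
non-trapping.

By compactness, $\Om$ is a disjoint union of measurable non-trapping sets
$S^1,\dots,S^p$. Given $W\in L^\infty(\Om)$ and $\eta>0$, define
$W'=\eta\lfloor W/\eta\rfloor+\eta j/(p+1)$ on $S^j$. Then
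$\|W'-W\|_\infty\le\eta$. The potential $W'$ takes finitely many values, each of
them within a single $S^j$. It is therefore non-trapping.

Let now $\Om$ be regular. It suffices to approximate a given
$W\in\cC^\infty(\Omb)$. Let $\Sigma$ be the unit tangent bundle of $\Om$ or that
of $\partial\Om$. For $z=(x,\xi)\in\Sigma$, let $\gamma_z$ be the corresponding
straight line or boundary geodesic. Denote by $\mathcal E$ the space of real
polynomials on $\R^d$ of degree at most $2d$, and consider the smooth map
\[
\Sigma\times\mathcal E\ni(z,f)\longmapsto
\Big(\frac{d^j}{dt^j}\Big|_{t=0}(W+f)(\gamma_z(t))\Big)_{j=1}^{2d}\in\R^{2d}.
\]
For fixed $z$ it is affine and onto, as one sees by using the powers of
$y\mapsto\xi\cdot(y-x)$. Since $\dim\Sigma<2d$, its zero set is a manifold of
dimension less than $\dim\mathcal E$, whose projection to $\mathcal E$ has
measure zero. So for almost every $f$, the potential $W+f$ is not constant on
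any segment in $\Om$, nor on any geodesic arc of $\partial\Om$. Every ray
contains such a segment or arc. By Proposition~\ref{rays}, $W+f$ is
non-trapping.
\end{proof}

The second lemma uses the fact that kicks generate the potential $|\nabla W|^2$,
an idea taken from \cite{DN,CP}.

\begin{lem}\label{seed}
Let $V\in L^\infty(\Om)$ and let $\Pi$ be an orthogonal projection of finite
rank. There exists $W_*\in\cC_c^\infty(\Om)$ such that $(-\Delta+V,W_*)$
satisfies the rank condition on $\Pi$.
\end{lem}

\begin{proof}
Let $H=-\Delta+V$. For $W\in\cC^\infty_c(\Om)$ the operators $e^{\pm iW}$
preserve $D$, and
\[
e^{iW}He^{-iW}+e^{-iW}He^{iW}=2(H+|\nabla W|^2)\qquad\text{on }D.
\]
By Trotter's formula, $e^{it(H+|\nabla W|^2)}$ belongs to the group $G$ of
$(H,W)$. Proposition~\ref{lie}(i) then gives
\begin{equation}\label{incl}
\g(H+|\nabla W|^2,W)\subset\g(H,W).
\end{equation}

Observe also that if $V_n\to V_0$ weakly-$*$ in $L^\infty(\Om)$, then
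$-\Delta+V_n\to-\Delta+V_0$ in the strong resolvent sense. Indeed, for
$\xi\in\cH$ the sequence $(V_n-V_0)\xi$ tends to zero weakly in $\cH$, hence
strongly in $H^{-1}$. The resolvents are uniformly bounded from $H^{-1}$ to
$\cH$, and the resolvent identity gives the claim.

By Theorem~\ref{ms} and Proposition~\ref{lie}, there are bounded potentials
$V_0,W_0$ such that $(-\Delta+V_0,W_0)$ satisfies the rank condition on $\Pi$.
Every bounded function is the almost everywhere limit of a uniformly bounded
sequence in $\cC_c^\infty(\Om)$. By Lemma~\ref{cont} we may thus assume
$W_0\in\cC_c^\infty(\Om)$. Adding a constant to $V_0$ does not change the
brackets, so we may assume $V_0\ge V+|\nabla W_0|^2$. By a second approximation
we may then assume that
\[
V_0=V+|\nabla W_0|^2+\tfrac12\zeta^2\qquad
\text{with }\zeta\in\cC_c^\infty(\Om).
\]
Set $W_n=W_0+n^{-1}\zeta\sin(nx_1)$. Then $W_n\to W_0$ uniformly and
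$V+|\nabla W_n|^2\to V_0$ weakly-$*$. By Lemma~\ref{cont} and \eqref{incl}, we
can take $W_*=W_n$ with $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dense}]
All the sets in the statement are open by Definition~\ref{d-stable}. The density
in (iii) follows from Theorems~\ref{ms} and~\ref{stable}(i).

For (i) and (ii), by Lemma~\ref{ntdense} it is enough to approximate a given
non-trapping $W$. We follow the principle of \cite{MS}, which is to propagate a
property from a single distant example. Here the propagation is polynomial. Take
$\eps$ and $E$ from Theorem~\ref{finite} with $M=\|V\|_\infty$. Let $\Pi_E$ be
the spectral projection of $H=-\Delta+V$, let $n$ be its rank, and take $W_*$
from Lemma~\ref{seed} with $\Pi=\Pi_E$. Choose $n^2$ brackets of $(H,W_*)$ whose
compressions are linearly independent.

For any $B$, let $\Phi(B)$ be the determinant, in a fixed basis of
$\Pi_E\cB\Pi_E$, of the compressions of the same brackets of $(H,B)$. Then
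$\Phi$ is a homogeneous polynomial in $B$. The polynomial
$t\mapsto\Phi(W+tW_*)$ has leading coefficient $\Phi(W_*)\ne0$, so it does not
vanish for small $t\ne0$. For small $t$, moreover, $W+tW_*$ is non-trapping and
$(H,W+tW_*)\in\cP(W,M,\eps)$. By Theorems~\ref{finite} and~\ref{stable}(i),
$(V,W+tW_*)$ is stably controllable for all small $t\ne0$.
\end{proof}

\begin{rem}
On an interval, every non-constant $W\in\cC(\Omb)$ is non-trapping. For a planar
example, let $\Om$ be an ellipse and let $W(x)=\mathbf e\cdot x$,
$\mathbf e\ne0$, be the potential of a uniform electric field. A level set of
$W$ contains a ray exactly when it is a chord normal to $\partial\Om$ at both
ends, that is, an axis of symmetry. If $\mathbf e$ is parallel to no such axis,
then $(V,W)$ is stably controllable for an open and dense set of $V$. Otherwise,
and in particular on the disc, it is controllable for a dense set of $V$ but
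stably controllable for none.
\end{rem}

\section{Conclusion}\label{s-concl}

We have shown that, on a bounded domain and for a non-trapping controlled
potential, controllability of \eqref{main} is decided by finitely many modes and
is insensitive to small errors in the model. On Lipschitz domains this turns the
residual set of controllable pairs found in \cite{MS} into an open and dense
one.

The necessity of the non-trapping condition was proved only for continuous $W$
and for the class of perturbations in Definition~\ref{d-stable}. The
perturbations built in Theorem~\ref{stable}(ii) are nonlocal, and that of the
drift need not be small in $\cB$. We do not claim that a trapped ray makes
controllability unstable under changes of $V$ and $W$ alone. It would be
interesting to know the right condition when both perturbations are small in
$\cB$. One may expect it to involve the observability of the Schr\"odinger
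equation rather than that of the wave equation.

The domain was kept fixed, and our arguments give no bound on the control time.
Nor do they cover the case $\Om=\R^d$ with a confining potential, which is
treated in \cite{MS}. There the drift is no longer a first-order perturbation of
the Laplacian, and Proposition~\ref{descent} would need a different proof.

\end{document}
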